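# The Longest Shadow of Doubt: Worst-Case Networks for Stochastic Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how likely a network can be to agree almost completely on a falsehood in Macault's urn model of opinion exchange. Signals are independent and correct with a fixed probability $\alpha\in(0,1)$, and simultaneous draws are mutually independent. Among connected undirected networks with $N$ agents and degrees at most $\Delta<N$, the largest probability that the consensus gives the truth a weight at most $\varepsilon$ is
$$\Big(1-\alpha+\alpha\, e^{-(1+o(1))\,\Phi(\log^2(1/\varepsilon)/\Delta)}\Big)^N$$
as $\varepsilon\to0$ and $\Delta\to\infty$ at arbitrary relative speeds. The function $\Phi$ is explicit, and the extremal networks undergo a phase transition at $\log^2(1/\varepsilon)=6\Delta$. Without a degree constraint, the star is asymptotically extremal below the transition, and complete bipartite graphs with many leaders replace it above. If $N\to\infty$ first, the worst tail is log-normal. Consequently, no sequence of networks has a consensus that converges to a beta distribution.

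## 1. Introduction

Debates on misinformation often focus on the few accounts that have very large audiences. A natural question is how much harm such a concentration of attention can do, and how much of that harm a limit on audience size would prevent.

Under the averaging rule of DeGroot (1974), the harm is limited. In a large undirected network, agents with negligible individual influence together hold at least about half of the total influence, so the truth keeps a substantial weight. Macault (2022) proposed a model in which agents display random draws from their beliefs, and argued that the consensus then has full support. On the basis of simulations, he conjectured that it follows a beta distribution. The probability of leaving the truth a weight at most $\varepsilon$ would then be of the order of a power of $\varepsilon$.

Full support says that this probability is positive. We ask how large it can be made by choosing the network.

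### 1.1 Contribution

Write $L=\log(1/\varepsilon)$. We prove a bound that holds on every connected undirected network, and we construct networks that match it as $\varepsilon\to0$ and the degree bound $\Delta$ tends to infinity. This gives the formula in the abstract (Theorem 5), with
$$\Phi(y)=\min_{x\ge0}\Big\{x+y\,\frac{x-1+e^{-x}}{x^2}\Big\}.$$

The minimum is attained at $x=0$ exactly when $y\le6$, and this threshold is visible in the networks. If $L^2/\Delta$ has a finite limit above $6$, then in every asymptotically extremal network most agents have a prescribed degree of order $\sqrt\Delta$, and most of their neighbors have degree close to $\Delta$ (Theorem 6).

We then fix a small $\varepsilon$ and let $N\to\infty$ with no degree constraint. The worst probability becomes
$$\exp\Big(-\frac\alpha2(L+\log L)^2+O(L)\Big),$$
and the star attains it (Theorem 7). Thus an almost total error remains possible in arbitrarily large populations, but it is less likely than any power of $\varepsilon$. It follows that the beta conjecture cannot be rescued by passing to a limit of networks (Corollary 8).

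### 1.2 Literature

Golub and Jackson (2010) show that prominent agents obstruct learning under DeGroot's rule. Bala and Goyal (1998) show that a small, universally observed group can lead a society to a wrong action. Our extremal networks contain such a group, and we determine its size.

The model is that of Macault (2022). Kaur and Sahasrabudhe (2019) study the same reinforcement, prove convergence to a common random limit on regular graphs, and note that its law is unknown. For related systems, synchronization and fluctuation results are due to Dai Pra et al. (2014), Aletti et al. (2017) and Crimaldi et al. (2019). Dahiya et al. (2026) give a recent general framework. The closest work on extreme outcomes is Aletti et al. (2022), which gives conditions for the limit to equal $0$ or $1$ with positive probability. These papers take the network as given, and the large deviation results of Franchini (2017) concern a single urn. We know of no earlier tail estimate for the consensus that is sharp over all networks.

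Our methods borrow from branching processes, whose connection with urns goes back to Athreya and Karlin (1968). Making a martingale limit small by suppressing early reproduction is the strategy of Mörters and Ortgiese (2008). Tails of the form $e^{-cL^2}$ are known for branching processes with immigration (Chu et al., 2014; Sidorova, 2018). The main new ingredient here is an explicit exponential supermartingale that works on every graph and depends only on the degrees.

## 2. The Model

### 2.1 Model

A *network* is a connected simple undirected graph $G$ on $N\ge2$ agents. We write $j\sim i$ for adjacency and $d_i$ for the degree of $i$. Agent $i$ receives a signal $\xi_i\in\{0,1\}$ and is *informed* if $\xi_i=1$. The signals are independent, with $\mathbb P(\xi_i=1)=\alpha$. The parameter $\alpha\in(0,1)$ is fixed throughout.

### 2.2 Beliefs and communication

Each urn starts with one ball, which is white if its owner is informed and black otherwise. At each time $t\ge1$, every agent draws a uniform ball from her urn and replaces it. Each of her neighbors then adds a ball of that color to his own urn.

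Given the past, the $N$ draws are mutually independent. Macault's text says "pairwise independent". We use mutual independence, as Kaur and Sahasrabudhe (2019) do, and our proofs need it.

The belief $Z_i^t$ is the proportion of *white* balls in urn $i$, that is, the weight given to the truth. The common limit of the beliefs is denoted $\bar Z$. Exchanging the colors, and $\alpha$ with $1-\alpha$, turns our results into statements about $1-\bar Z$.

### 2.3 Example

The following informal calculation explains the orders of magnitude. Consider a large star whose center is misinformed and draws black until time $T$. An informed leaf still has a single white ball, which she draws at time $t$ with probability $1/t$. The center's belief at time $t$ is therefore about $\alpha(\log t)/t$. The whole run of black draws has probability roughly $\exp(-\frac\alpha2\log^2T)$, and it leaves all beliefs below about $(\log T)/T$.

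With $k$ centers, the leaves' white balls are diluted $k$ times faster, but $k$ agents must keep drawing black. The two effects cancel at first order. The phase transition comes from the corrections to this cancellation.

## 3. Results

### 3.1 Urn dynamics

Let $W_i^t$ be the number of white balls in urn $i$, and let $X_i^t$ indicate that $i$ draws white at time $t$. Let $\mathcal F_t$ be generated by the signals and the draws up to time $t$. Then
$$W_i^{t+1}=W_i^t+\sum_{j\sim i}X_j^{t+1},\qquad \mathbb E[X_i^{t+1}\mid\mathcal F_t]=Z_i^t=\frac{W_i^t}{1+d_it}.\tag{3.1}$$
In particular,
$$\mathbb E[Z_i^{t+1}\mid\mathcal F_t]=\frac{(1+d_it)Z_i^t+\sum_{j\sim i}Z_j^t}{1+d_i(t+1)}\tag{3.2}$$
is a convex combination of the current beliefs, with deterministic weights.

The next statement is from Macault (2022). We include a short proof for completeness.

**Lemma 1.** *On every network, all the beliefs $Z_i^t$ converge almost surely to a common limit $\bar Z$.*

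*Proof.* Let $P$ be the transition matrix of simple random walk on $G$, with stationary law $\pi$ and second largest eigenvalue $1-\lambda<1$. By (3.1),
$$Z^{t+1}-Z^t=\frac{PZ^t-Z^t+P(X^{t+1}-Z^t)}{t+1}+O(t^{-2}).$$
Thus $\pi\cdot Z^t$ is an $L^2$-bounded martingale plus an absolutely convergent series, and it converges. The dispersion $U_t=\sum_i\pi_i(Z_i^t-\pi\cdot Z^t)^2$ satisfies, for some constant $C$,
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le\Big(1-\frac{2\lambda}{t+1}\Big)U_t+\frac C{t^2}.$$
Hence $U_t+C\sum_{s\ge t}s^{-2}$ is a nonnegative supermartingale, and $\sum_t\mathbb EU_t/(t+1)<\infty$. So $U_t$ converges, and its limit is $0$. ∎

We use the following functions of nonnegative arguments:
$$\phi(x)=1-e^{-x},\qquad I(z)=-\log(1-\alpha+\alpha e^{-z}),$$
$$g(x)=\int_0^1(1-s)e^{-xs}\,\mathrm ds=\frac{x-1+e^{-x}}{x^2},\qquad F(x,y)=x+y\,g(x).$$
Thus $\Phi(y)=\min_{x\ge0}F(x,y)$. The function $g$ is decreasing, with $g(0)=1/2$. The functions $\phi$ and $I$ are increasing, concave and zero at the origin, and $\alpha e^{-z}\le I'(z)\le\alpha$. For positive $k,n,\Lambda$, direct integration gives
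$$\frac{k\Lambda}{n}+\frac1k\int_0^\Lambda\phi\Big(\frac{kz}{n}\Big)\mathrm dz=F\Big(\frac{k\Lambda}n,\frac{\Lambda^2}n\Big).\tag{3.3}$$

**Lemma 2.** *For $y>0$, the function $F(\cdot,y)$ has a unique minimizer $x^*(y)$. It is zero if and only if $y\le6$, and then $\Phi(y)=y/2$. The function $\Phi$ is increasing, satisfies $\Phi(cy)\ge c\,\Phi(y)$ for $c\in[0,1]$, and*
$$x^*(y)\le\Phi(y),\qquad \tfrac13\min(y,\sqrt y)\le\Phi(y)\le2\sqrt y.$$

*Proof.* The integral formula shows that $g$ is strictly convex and that $g'(0)=-1/6$. Together with $F(x,y)\ge x$, this gives the claims about $x^*$. The function $\Phi$ is a minimum of increasing affine functions and $\Phi(0)=0$, which gives monotonicity and the scaling inequality.

Next, $1/(2+x)\le g(x)\le1/x$. The left inequality is equivalent to $x-2+(2+x)e^{-x}\ge0$, and this expression vanishes at $0$ and has a nonnegative derivative. Taking $x=\sqrt y$ gives the upper bound on $\Phi$. Treating $x\ge\sqrt y$ and $x<\sqrt y$ separately gives the lower bound. ∎

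Since $\bar Z=0$ when nobody is informed, $\mathbb P(\bar Z\le\varepsilon)\ge(1-\alpha)^N$. We can therefore define the *cost* $\Psi=\Psi(G,\varepsilon)\in[0,\infty]$ by
$$\mathbb P(\bar Z\le\varepsilon)=\big(1-\alpha+\alpha e^{-\Psi}\big)^N=e^{-NI(\Psi)}.\tag{3.4}$$
One may read $e^{-\Psi}$ as the effective probability that a correct signal is drowned out. The most vulnerable networks are those of least cost.

### 3.2 A bound for every network

**Proposition 3.** *Let $G$ be a network with degrees at most $\Delta$, and let $\Lambda>0$. Set*
$$D=\sum_i\frac{d_i}\Delta,\qquad b_i=\max\Big\{\frac\Lambda\Delta,\ \frac1{d_i}\int_0^\Lambda\phi\Big(\frac{d_iz}\Delta\Big)\mathrm dz\Big\},\qquad c_i=b_i+\sum_{j\sim i}b_j.$$
*Then for every $\varepsilon>0$,*
$$-\log\mathbb P(\bar Z\le\varepsilon)\ge\sum_iI(c_i)-3De^\Lambda\varepsilon.\tag{3.5}$$
*Moreover,*
$$c_i\ge F\Big(\frac{d_i\Lambda}\Delta,\frac{\Lambda^2}\Delta\Big)\qquad\text{and}\qquad\sum_iI(c_i)\ge D\,I(\Lambda).\tag{3.6}$$

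*Proof.* Let $\mu=3e^\Lambda$. For $t\ge1$, define
$$w_t=\log\Big(1+\frac\mu{t+1}\Big),\qquad u_i^t=\sum_{s\ge t}\frac{\phi(d_iw_{s+1}/\Delta)}{1+d_is}.$$

*Step 1: bounds on the weights.* We claim that
$$\frac{w_t}\Delta\le u_i^t\le\frac\mu{\Delta t}.\tag{3.7}$$
Since $\phi(w_{s+1})=\mu/(s+2+\mu)$, we have
$$w_s-w_{s+1}=\log\Big(1+\frac{\phi(w_{s+1})}{s+1}\Big)\le\frac{\phi(w_{s+1})}{s+1}.$$
Concavity of $\phi$ and the bounds $1\le d_i\le\Delta$ then give
$$\frac{\phi(d_iw_{s+1}/\Delta)}{1+d_is}\ge\frac{d_i\,\phi(w_{s+1})}{\Delta(1+d_is)}\ge\frac{\phi(w_{s+1})}{\Delta(s+1)}\ge\frac{w_s-w_{s+1}}\Delta.$$
The same summand is at most $w_{s+1}/(\Delta s)\le\mu/(\Delta s(s+1))$. Summing over $s\ge t$ proves (3.7).

*Step 2: a supermartingale.* Let $M_t=\exp(-\sum_iu_i^tW_i^t)$. By (3.7), the number $a_i=\sum_{j\sim i}u_j^{t+1}$ is at least $d_iw_{t+1}/\Delta$. Using (3.1) and the independence of the draws,
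$$\begin{aligned}\mathbb E[M_{t+1}\mid\mathcal F_t]&=e^{-\sum_iu_i^{t+1}W_i^t}\prod_i\big(1-Z_i^t\phi(a_i)\big)\\&\le\exp\Big(-\sum_iW_i^t\Big[u_i^{t+1}+\frac{\phi(a_i)}{1+d_it}\Big]\Big)\le M_t.\end{aligned}$$
Since $W_i^t/t\to d_i\bar Z$, the upper bound in (3.7) gives $\liminf_tM_t\ge e^{-\mu D\bar Z}$. Also $W_i^1=\xi_i+\sum_{j\sim i}\xi_j$. By Fatou's lemma and the independence of the signals,
$$\mathbb Ee^{-\mu D\bar Z}\le\mathbb EM_1=\exp\Big(-\sum_iI\Big(u_i^1+\sum_{j\sim i}u_j^1\Big)\Big).\tag{3.8}$$

*Step 3: the initial weights.* First, $u_i^1\ge w_1/\Delta\ge\Lambda/\Delta$. Second, for $v\in[s+2,s+3]$ we have $w_{s+1}\ge\log(\mu/v)$ and $1+d_is\le d_iv$. Hence
$$u_i^1\ge\frac1{d_i}\int_3^\mu\phi\Big(\frac{d_i}\Delta\log\frac\mu v\Big)\frac{\mathrm dv}v=\frac1{d_i}\int_0^\Lambda\phi\Big(\frac{d_iz}\Delta\Big)\mathrm dz.$$
So $u_i^1\ge b_i$, and (3.5) follows from (3.8) by Markov's inequality.

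The first inequality in (3.6) follows from (3.3) and $b_j\ge\Lambda/\Delta$. For the second, concavity gives $I(c_i)\ge I(d_i\Lambda/\Delta)\ge(d_i/\Delta)I(\Lambda)$. ∎

The two terms of $F$ describe two ways in which a correct signal survives. An agent of high degree places many copies of it in other urns at the first step. An agent of low degree dilutes it slowly and keeps repeating it. No choice of degree makes the sum of the two terms smaller than $\Phi(\Lambda^2/\Delta)$.

### 3.3 Two-tier networks

A *two-tier network with parameters $(k,n)$* is a bipartite network, with sides called *leaders* and *followers*, in which every follower has degree $k$ and every leader has degree at least $n$.

We use the inequality of Harris (1960): under a product measure on $\{0,1\}^r$, two nondecreasing functions have nonnegative covariance.

**Proposition 4.** *There are positive constants $C_1,C_2$, depending only on $\alpha$, with the following property. Let $G$ be a two-tier network with $N$ agents, $m$ leaders and parameters $(k,n)$, where $n\ge4/(1-\alpha)$. Suppose that $L=\log(1/\varepsilon)\ge5$, and set*
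$$\Lambda=L+\log L+C_1,\qquad f=F\Big(\frac{k\Lambda}n,\frac{\Lambda^2}n\Big),\qquad\rho=\frac{\alpha e^{-f}}{1-\alpha}.$$
*Then*
$$\mathbb P(\bar Z\le\varepsilon)\ge(1-\alpha)^N\,\frac{1+(1+\rho)^{N-C_2m}}2.\tag{3.9}$$

*Proof.* Let $h_t=\sum_{s=1}^t1/s$, with $h_0=0$. Put $\beta=(1+\alpha)/2$, $\gamma=(3+\alpha)/4$ and
$$C_0=\sum_{t\ge1}\Big(\frac1{t-\gamma h_t}-\frac1t\Big)<\infty.$$
Take $C_1=C_0+3$ and $T=\lceil4L/\varepsilon\rceil$. Then $h_T\le L+\log L+3\le2L$, so
$$\Lambda\ge h_T+C_0\qquad\text{and}\qquad h_T/T\le\varepsilon/2.\tag{3.10}$$

Call a set $R$ of followers *admissible* if, for each leader $i$, the number $r_i$ of her neighbors in $R$ is at most $\beta d_i$. Fix an admissible $R$, and write $\mathbb P_R$ for the law of the process given that $R$ is exactly the set of informed agents. Let $\mathcal E$ be the event that all leaders draw black at times $1,\dots,T$.

*Step 1: reduction to independent draws.* As long as the leaders draw black, the followers receive no white balls. Let $Q$ be the law under which the variables $X_v^{s+1}$, for $v\in R$ and $0\le s<T$, are independent with means $p_s=1/(1+ks)$, and all other draws are black. Multiplying the one-step transition probabilities shows that, for every function $\chi$ of these variables,
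$$\mathbb E_R[\chi\mathbf 1_{\mathcal E}]=\mathbb E_Q[\chi e^{-H}],\qquad H=-\sum_{i\text{ leader}}\ \sum_{t=1}^{T-1}\log(1-Z_i^t).\tag{3.11}$$
Here $H$ is finite, because each leader's urn contains her initial black ball.

*Step 2: the probability of $\mathcal E$.* For $0\le s<T$, set
$$\theta_s=\frac kn(\Lambda-h_s)\ge0,\qquad q_s=\frac{p_se^{-\theta_s}}{1-p_s\phi(\theta_s)}\le p_s.$$
Let $\tilde Q$ be the product law with means $q_s$ in place of $p_s$, and write $\tilde{\mathbb E}$ for its expectation.

Fix a leader $i$ and a time $1\le t<T$. Let $W=W_i^t$, and let $Y=d_it-W$ be the number of black draws she has seen. Then
$$-\log(1-Z_i^t)=\log\Big(1+\frac W{1+Y}\Big)\le\frac W{1+Y}.$$
We have $\tilde{\mathbb E}W=r_i\sum_{s<t}q_s\le\beta d_ih_t$. Since $1/d_i\le\gamma-\beta$, it follows that $\tilde{\mathbb E}Y-1\ge n(t-\gamma h_t)>0$.

Any sum $Y'$ of independent Bernoulli variables with positive mean satisfies
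$$\mathbb E\frac1{1+Y'}=\int_0^1\mathbb Ez^{Y'}\mathrm dz\le\int_0^1e^{-(1-z)\mathbb EY'}\mathrm dz\le\frac1{\mathbb EY'}.$$
Given that one specified draw is white, $Y$ is such a sum, with mean at least $\tilde{\mathbb E}Y-1$. Writing $W$ as a sum of indicators, we obtain
$$\tilde{\mathbb E}\frac W{1+Y}\le\frac{\tilde{\mathbb E}W}{\tilde{\mathbb E}Y-1}\le\frac{r_i\sum_{s<t}q_s}{n(t-\gamma h_t)}.$$
Now $\sum_ir_i=k|R|$, and (3.10) gives $\sum_{s<t<T}(t-\gamma h_t)^{-1}\le\Lambda-h_s$. Therefore
$$\tilde{\mathbb E}H\le|R|\sum_{s=0}^{T-1}q_s\theta_s.\tag{3.12}$$

The density of $Q$ with respect to $\tilde Q$ is $\prod_{v,s}(1-p_s\phi(\theta_s))\,e^{\theta_sX_v^{s+1}}$. By (3.11), Jensen's inequality and (3.12),
$$\log\mathbb P_R(\mathcal E)\ge\tilde{\mathbb E}\Big[\log\frac{\mathrm dQ}{\mathrm d\tilde Q}-H\Big]\ge|R|\sum_{s=0}^{T-1}\log\big(1-p_s\phi(\theta_s)\big).$$
The term $s=0$ of the last sum equals $-k\Lambda/n$. For $s\ge1$,
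$$-\log\big(1-p_s\phi(\theta_s)\big)\le\frac{p_s\phi(\theta_s)}{1-p_s}=\frac{\phi(\theta_s)}{ks}\le\frac1k\int_{h_{s-1}}^{h_s}\phi\Big(\frac kn(\Lambda-z)\Big)\mathrm dz.$$
Summing and using (3.3), we get $\mathbb P_R(\mathcal E)\ge e^{-|R|f}$.

*Step 3: the consensus given $\mathcal E$.* On $\mathcal E$, every follower's belief at time $T$ is at most $1/T$. For a leader $i$, the belief $Z_i^T$ is nondecreasing in the followers' draws, while $e^{-H}$ is nonincreasing. Harris's inequality and (3.11) give
$$\mathbb E_R[Z_i^T\mid\mathcal E]\le\mathbb E_QZ_i^T\le h_T/T.$$
So at time $T$ every belief has conditional mean at most $\varepsilon/2$. By (3.2) this remains true at all later times, and hence $\mathbb E_R[\bar Z\mid\mathcal E]\le\varepsilon/2$. Markov's inequality and Step 2 yield
$$\mathbb P_R(\bar Z\le\varepsilon)\ge\tfrac12e^{-|R|f}.$$

*Step 4: summing over the signals.* For $R=\emptyset$ the last probability equals $1$. Thus
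$$\mathbb P(\bar Z\le\varepsilon)\ge(1-\alpha)^N\frac{1+\Sigma}2,\qquad\Sigma=\sum_{R\text{ admissible}}\rho^{|R|}.$$
Choose a random set by including each follower independently with probability $\sigma=\rho/(1+\rho)\le\alpha$. It is admissible with probability $\Sigma/(1+\rho)^{N-m}$. By Markov's inequality, the constraint of a given leader holds with probability at least
$$1-\sigma/\beta\ge e^{-\sigma/(\beta-\alpha)}\ge(1+\rho)^{-1/(\beta-\alpha)}.$$
The $m$ constraints are decreasing events. Harris's inequality therefore gives $\Sigma\ge(1+\rho)^{N-C_2m}$, with $C_2=1+1/(\beta-\alpha)$. ∎

Since $(1-\alpha)(1+\rho)=e^{-I(f)}$ and $1+\rho\le1/(1-\alpha)$, inequality (3.9) implies
$$-\log\mathbb P(\bar Z\le\varepsilon)\le NI(f)+C_3m,\tag{3.13}$$
where $C_3$ depends only on $\alpha$.

### 3.4 The worst case

We now show that the two propositions match.

**Theorem 5.** *Consider any sequence of triples $(N,\Delta,\varepsilon)$ with integers $N>\Delta\to\infty$ and with $\varepsilon\to0$. Let $L=\log(1/\varepsilon)$ and $y=L^2/\Delta$. Then*
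$$\min_G\Psi(G,\varepsilon)=(1+o(1))\,\Phi(y),$$
*where the minimum is over networks with $N$ agents and degrees at most $\Delta$.*

*If $\Delta=N-1$, the complete bipartite graph $K_{k,N-k}$ with $k=1+\lfloor x^*(y)\Delta/L\rfloor$ has cost $(1+o(1))\Phi(y)$. When $y\le6$, this graph is the star.*

*Proof.* Write $\Phi=\Phi(y)$ and $x^*=x^*(y)$. By Lemma 2, $\Phi\le2L/\sqrt\Delta=o(L)$.

*Step 1: no network has a smaller cost.* Apply Proposition 3 with $\Lambda=L-\log L-\Phi$, so that $\Lambda\sim L$ and eventually $\Lambda\ge1$. By (3.5) and the second part of (3.6),
$$NI(\Psi)\ge(1-\eta)\sum_iI(c_i),\qquad\eta=\frac{3e^{-\Phi}}{L\,I(1)}\to0.\tag{3.14}$$
Each $c_i$ is at least $\Phi_1:=\Phi(\Lambda^2/\Delta)$, and $(\Lambda/L)^2\Phi\le\Phi_1\le\Phi$. Hence $I(\Psi)\ge I(\Phi_1)-\eta\alpha\Phi$. Since $I'\ge\alpha e^{-\Phi}$ on $[0,\Phi_1]$, we conclude that
$$\Psi\ge\Phi_1-\eta e^\Phi\Phi=(1-o(1))\Phi,$$
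uniformly in $G$.

*Step 2: suitable two-tier networks attain this cost.* Let $G$ be a two-tier network with $N$ agents whose parameters satisfy
$$n\le\Delta,\qquad n\sim\Delta,\qquad0\le k-x^*\Delta/L=o\big(\min(L,\sqrt\Delta)\big).\tag{3.15}$$
By Lemma 2, $kL/\Delta=x^*+o(\Phi)$. Counting edges gives $m\le kN/n$. Thus $m/N=O(\Phi/L)$, which is both $o(1)$ and $o(\Phi)$.

Now take $\Lambda$, $f$ and $\rho$ as in Proposition 4. We have $\Lambda\sim L$ and $k\Lambda/n\ge x^*$. As $g$ is decreasing,
$$\Phi\le f\le\frac{k\Lambda}n+\frac{\Lambda^2}n\,g(x^*)=(1+o(1))\Phi.$$
By passing to subsequences, it suffices to treat two cases.

If $y$ is bounded, (3.13) gives $I(\Psi)\le I(f)+o(\Phi)$. Since $I'$ is bounded away from zero on bounded intervals, $\Psi\le f+o(\Phi)$.

If $y\to\infty$, then $\Phi\to\infty$ and eventually $\rho\le1$. By the inequality of arithmetic and geometric means and $m=o(N)$, eventually
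$$\frac{1+(1+\rho)^{N-C_2m}}2\ge(1+\rho)^{N/3}\ge(1+\rho/7)^N.$$
Then (3.9) gives $\Psi\le f+\log7$. In both cases $\Psi\le(1+o(1))\Phi$.

*Step 3: such networks exist.* Take
$$k=\big\lceil x^*\Delta/L+\min(L,\sqrt\Delta)^{1/2}\big\rceil,\qquad m=\lceil kN/\Delta\rceil,\qquad N'=N-m.$$
Then $k\to\infty$, $k=O(\sqrt\Delta)$ and $k<m\sim kN/\Delta=o(N)$. Label the leaders by the residues modulo $m$ and the followers by $0,\dots,N'-1$. Join follower $v$ to the leaders $\lfloor vm/N'\rfloor+j$ for $0\le j<k$.

The neighbors of a leader are the integers, modulo $N'$, in a half-open interval of length $kN'/m$. This length is at most $\Delta$ and is asymptotic to $\Delta$. So all degrees are at most $\Delta$, and (3.15) holds with $n=\lfloor kN'/m\rfloor$. Eventually $N'\ge m$ and $k\ge2$. Any two consecutive leaders then share a follower, so the graph is connected.

Finally, when $\Delta=N-1$, the graph $K_{k,N-k}$ in the statement has $k=O(\sqrt\Delta)$ and satisfies (3.15) with $n=N-k$. ∎

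Theorem 5 measures the protection given by a cap on audiences. If in addition $L^2=o(\Delta)$, it reads
$$\max_G\mathbb P(\bar Z\le\varepsilon)=\exp\Big(-(1+o(1))\,\frac{\alpha N}{2\Delta}\log^2\frac1\varepsilon\Big).$$
In this regime, halving the cap doubles the exponent.

### 3.5 Emergence of an oligarchy

Above the threshold, the two-tier structure is also necessary for most of the population.

**Theorem 6.** *In the setting of Theorem 5, suppose that $y\to y_0\in(0,\infty)$. Put $\kappa=x^*(y_0)/\sqrt{y_0}$, so that $\kappa>0$ if and only if $y_0>6$. Let $G$ run through networks with $N$ agents and degrees at most $\Delta$ such that $\Psi(G,\varepsilon)\to\Phi(y_0)$. Then for each $\delta\in(0,1)$, all but $o(N)$ agents $i$ satisfy:*

1. *$|d_i-\kappa\sqrt\Delta|\le\delta\sqrt\Delta$;*
2. *at most $\delta\sqrt\Delta$ neighbors of $i$ have degree at most $(1-\delta)\Delta$.*

*If moreover $\Delta=N-1$ and $y_0>6$, there is a set $\mathcal H$ of $(\kappa+o(1))\sqrt N$ agents such that, for all but $o(N)$ agents, the neighborhood differs from $\mathcal H$ in $o(\sqrt N)$ elements.*

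*Proof.* Take $\Lambda$ as in Step 1 of the previous proof, so that $\Lambda/\sqrt\Delta\to\sqrt{y_0}$. Let $x_i=d_i\Lambda/\Delta$. By (3.14), the average of the numbers $I(c_i)$ is at most $I(\Phi(y_0))+o(1)$. By (3.6) and $g\le1/2$, uniformly in $i$,
$$c_i\ge F(x_i,y_0)-o(1)\ge\Phi(y_0)-o(1).$$
Hence for every $\tau>0$, all but $o(N)$ agents have $c_i\le\Phi(y_0)+\tau$. The function $F(\cdot,y_0)$ is continuous, tends to infinity and has a unique minimizer. Taking $\tau$ small proves the first claim.

The ratio $\phi(x)/x$ is decreasing. So if $d_j\le(1-\delta)\Delta$ and $\Lambda$ is large,
$$b_j\ge\frac1{(1-\delta)\Delta}\Big(\Lambda-\frac1{1-\delta}\Big)\ge(1+\delta)\frac\Lambda\Delta.$$
An agent with more than $\delta\sqrt\Delta$ such neighbors therefore has $c_i\ge\Phi(y_0)+\delta^2\sqrt{y_0}-o(1)$. This proves the second claim.

For the last claim, let $\delta\to0$ so slowly that the set $\mathcal U$ of agents satisfying both conditions still has size $N-o(N)$. Let $\mathcal H$ be the set of agents of degree above $(1-\delta)\Delta$. Each member of $\mathcal U$ has $(\kappa+o(1))\sqrt N$ neighbors in $\mathcal H$ and $o(\sqrt N)$ neighbors elsewhere. Each member of $\mathcal H$ has $N-o(N)$ neighbors in $\mathcal U$. Counting the edges between the two sets gives $|\mathcal H|=(\kappa+o(1))\sqrt N$, and the claim follows. ∎

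In particular, the star is not asymptotically extremal when $L^2/N$ has a finite limit above $6$.

## 4. Limit Distribution

We now fix $\varepsilon$ and let the population grow, with no constraint on the degrees.

### 4.1 A log-normal tail

**Theorem 7.** *There are $C,\varepsilon_0>0$, depending only on $\alpha$, such that for every $\varepsilon\in(0,\varepsilon_0]$, with $\ell=L+\log L$,*
$$e^{-\frac\alpha2\ell^2-C\ell}\le\liminf_{N\to\infty}\mathbb P_{K_{1,N-1}}(\bar Z\le\varepsilon)\le\limsup_{N\to\infty}\max_G\mathbb P_G(\bar Z\le\varepsilon)\le e^{-\frac\alpha2\ell^2+C\ell}.$$
*The maximum is over all networks with $N$ agents.*

*Proof.* For the star, apply (3.13) with $k=m=1$, $n=N-1$ and $\Lambda=\ell+C_1$. We have
$$NI(f)\le\alpha Nf\le\frac{\alpha N}{N-1}\Big(\Lambda+\frac{\Lambda^2}2\Big),$$
which gives the first inequality.

For the last inequality, take a sequence of networks that realizes the upper limit. We apply Proposition 3 with $\Delta=N$, so that $D$ is the average degree. Passing to a subsequence, assume that $D\to D_\infty\in[1,\infty]$.

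If $D_\infty>\ell^3$, choose $\Lambda=1$. For small $\varepsilon_0$ and large $N$, (3.5) and (3.6) give
$$-\log\mathbb P(\bar Z\le\varepsilon)\ge D\,(I(1)-3e\varepsilon)\ge\ell^3I(1)/2\ge\alpha\ell^2/2.$$

If $D_\infty\le\ell^3$, choose $\Lambda=\ell-\log(3D_\infty)$, which is at least $\ell/2$ for small $\varepsilon_0$. Then $3De^\Lambda\varepsilon\to L$. Call an agent *light* if her degree is at most $N^{2/3}$. There are $O(N^{1/3})$ other agents, and they span $O(N^{2/3})$ edges. So there are $N-o(N)$ light agents, and their degrees sum to at least $DN/2-o(N)$. By (3.6), uniformly over light agents,
$$I(c_i)\ge(\alpha-o(1))\Big(\frac{d_i\Lambda}N+\frac{\Lambda^2}{2N}\Big).$$
Summing over them,
$$\begin{aligned}\liminf_N\sum_iI(c_i)&\ge\frac\alpha2\big(D_\infty\Lambda+\Lambda^2\big)\\&\ge\frac\alpha2\Big(\ell^2+\ell\Big[\frac{D_\infty}2-2\log(3D_\infty)\Big]\Big)\ge\frac\alpha2(\ell^2-3\ell).\end{aligned}$$
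The last step holds because the bracket is smallest at $D_\infty=4$, where it exceeds $-3$. Inequality (3.5) concludes the proof. ∎

The first inequality separates the urn model from DeGroot's, whose consensus is $\sum_id_i\xi_i/\sum_id_i$. In a network with $E$ edges, the agents of degree above $E^{2/3}$ span $O(E^{2/3})$ edges. The remaining agents have individual weights $o(1)$ and total weight at least $1/2-o(1)$. By Chebyshev's inequality, for $\varepsilon<\alpha/2$ the DeGroot consensus is at most $\varepsilon$ with probability tending to zero as $N\to\infty$, uniformly over networks. In the urn model on stars, this probability stays bounded away from zero.

### 4.2 No beta distribution in the limit

Macault's Conjecture 7 states that the consensus is beta distributed. Read literally, it fails for a simple reason: unanimous signals create atoms at $0$ and $1$. These atoms vanish exponentially fast in $N$, so the real question is whether beta laws arise in large networks. This is what the good fit reported for a star with 100 agents suggests.

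**Corollary 8.** *Let $\nu$ be a weak limit of consensus laws along networks with $N\to\infty$. Then $\nu([0,\varepsilon))=o(\varepsilon^a)$ as $\varepsilon\to0$, for every $a>0$. The same holds if the signals are conditioned not to be unanimous.*

*Consequently, for all $a,b>0$ there is $c=c(\alpha,a,b)>0$ such that, on every network, the law of $\bar Z$ is at Lévy distance at least $c$ from the beta law $\mathcal B(a,b)$.*

*Proof.* The set $[0,\varepsilon)$ is open in $[0,1]$. By the portmanteau theorem and Theorem 7, $\nu([0,\varepsilon))\le e^{-\alpha\ell^2/2+C\ell}=o(\varepsilon^a)$. Conditioning on an event whose probability tends to one does not change weak limits.

If the last claim failed, some sequence of consensus laws would converge to $\mathcal B(a,b)$. This law gives $[0,\varepsilon)$ a mass of order $\varepsilon^a$, so the first claim forces $N$ to stay bounded. The laws in the sequence would then have atoms at $0$ of mass bounded away from zero, and so would their limit. This is a contradiction. ∎

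Nondegenerate limits do exist. By (3.2), $\mathbb E\bar Z=\alpha$ on every network. By Theorem 7, every subsequential limit along stars also charges every neighborhood of $0$.

The corollary concerns fixed parameters $a,b$. It does not exclude a good fit in the bulk by beta laws whose parameters grow with $N$.

## 5. Future Work

Our results concern the tail $\varepsilon\to0$. They do not identify the network most likely to end below a fixed threshold such as $1/2$. They also identify extremal networks only to first order in the cost. When $\Delta=N-1$ and $y\le6$, the proof of Theorem 5 applies to every $K_{k,N-k}$ with $k=o(\min(L,\sqrt N))$, and a finer analysis would be needed to rank these graphs.

Proposition 3 uses the fact that an agent's audience is exactly as large as the set of agents she listens to. On directed networks these two numbers can be chosen separately, and we leave the corresponding extremal problem open.

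## References

Aletti, G., Crimaldi, I., and Ghiglietti, A. (2017). Synchronization of reinforced stochastic processes with a network-based interaction. *Annals of Applied Probability*, 27(6). arXiv:1607.08514.

Aletti, G., Crimaldi, I., and Ghiglietti, A. (2022). Networks of reinforced stochastic processes: probability of asymptotic polarization and related general results. arXiv:2212.07687.

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 39(6):1801–1817.

Bala, V. and Goyal, S. (1998). Learning from neighbours. *Review of Economic Studies*, 65(3):595–621.

Chu, W., Li, W. V., and Ren, Y.-X. (2014). Small value probabilities for supercritical branching processes with immigration. *Bernoulli*, 20(1):377–393.

Crimaldi, I., Dai Pra, P., Louis, P.-Y., and Minelli, I. G. (2019). Synchronization and functional central limit theorems for interacting reinforced random walks. *Stochastic Processes and their Applications*, 129(1). arXiv:1602.06217.

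Dahiya, Y., Kaur, G., and Sahasrabudhe, N. (2026). Interacting stochastic systems with agent-based sampling and connection-based reinforcement. arXiv:2610.13884.

Dai Pra, P., Louis, P.-Y., and Minelli, I. G. (2014). Synchronization via interacting reinforcement. *Journal of Applied Probability*, 51(2):556–568.

DeGroot, M. H. (1974). Reaching a consensus. *Journal of the American Statistical Association*, 69(345):118–121.

Franchini, S. (2017). Large deviations for generalized Polya urns with arbitrary urn function. *Stochastic Processes and their Applications*, 127(10). arXiv:1412.5762.

Golub, B. and Jackson, M. O. (2010). Naive learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics*, 2(1):112–149.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

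Kaur, G. and Sahasrabudhe, N. (2019). Interacting urns on a finite directed graph. arXiv:1905.10738.

Macault, E. (2022). Stochastic consensus and the shadow of doubt. arXiv:2201.12100.

Mörters, P. and Ortgiese, M. (2008). Small value probabilities via the branching tree heuristic. *Bernoulli*, 14(1). arXiv:0710.3493.

Sidorova, N. (2018). Small deviations of a Galton–Watson process with immigration. *Bernoulli*, 24(4B). arXiv:1509.01486.
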